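\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amssymb,mathtools,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Succ}{\Pr[\mathrm{Success}]}
\newcommand{\cA}{\mathcal{A}}

\title{\textbf{A Short Proof of the One-Way Communication Bounds for Common
Randomness Generation with Isotropic States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and Yao proved lower bounds on the one-way communication, classical or
quantum, that two parties sharing depolarized EPR pairs need in order to agree
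on a string of min-entropy $k$. We give a short proof of these bounds, with the
same constants and for the same range of parameters, which assumes only
textbook matrix analysis. The original proof depends on King's multiplicativity
theorem, and through it on a norm inequality for block matrices. We replace both
by one first-order condition: slightly dephasing a qubit cannot improve a
minimizer of the log-Sobolev functional. The bounds for quantum messages,
classical messages and no messages then come from a single inequality.
\end{abstract}

\section{Introduction}

In \emph{common randomness} (CR) generation, Alice and Bob hold a correlated
resource and try to output the same high-entropy string while exchanging few
messages. The task goes back to Maurer~\cite{Mau93} and to Ahlswede and
Csisz\'ar~\cite{AC98}. Devetak and Winter~\cite{DW04} extended it to quantum
resources.

A perfect EPR pair $\Phi$ supplies a common bit at no cost. After depolarizing
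noise it becomes the \emph{isotropic state}
\[
  \Phi_\rho=\rho\,\Phi+(1-\rho)\frac{I}{4},\qquad \rho\in[0,1].
\]
Dong and Yao~\cite{DY23} showed that for $\rho<1$, however many copies are
available, reliable agreement on $k$ bits by a one-way protocol requires a
message of length linear in $k$. Their main theorem concerns quantum messages.
Its difficult ingredient is a hypercontractive inequality for $n$ noisy qubits
together with a noiseless register, which holds the message. This paper proves
their theorem from first principles.

\subsection{Our results}

We consider protocols in which Alice sends Bob one message consisting of $c$
bits and $t$ qubits. The model is defined in Section~\ref{sec:comm}.

\begin{theorem}[informal]
Suppose that a one-way protocol uses any finite number of copies of $\Phi_\rho$,
that Alice's output has min-entropy at least $k$, and that Bob's output equals
hers with probability at least $2^{-\gamma k}$. Then
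\[
  \sqrt{(1-\rho^2)(k+t)}\le\sqrt{c+2t+\gamma k}+\rho\sqrt{\gamma k}.
\]
\end{theorem}

Setting $c=0$ and solving for $t$ gives the main theorem of~\cite{DY23}
(Theorem~5.1 there).

\begin{cor}[informal]
If, in addition, the message consists of $t$ qubits only and $\gamma\in(0,1)$,
then
\[
  t\ge\Big(C-C^2\gamma-\sqrt{C(1-C^2)(2-C\gamma)\gamma}\Big)k,
  \qquad C=\frac{1-\rho^2}{1+\rho^2}.
\]
\end{cor}

The cases $t=0$ and $c=t=0$ give Theorems~4.1 and~3.1 of~\cite{DY23}. We also
recover their bound $1+\rho^2$ on the classical capacity of a noiseless qubit
channel assisted by $\Phi_\rho$. The contribution is the proof. Allowing both
kinds of message is a convenience that lets one argument serve all three models.

\subsection{Related work}

For $\rho$-correlated classical bits, Bogdanov and Mossel~\cite{BM11} bounded
the agreement probability without communication, and Guruswami and
Radhakrishnan~\cite{GR16} found the trade-off with communication. The
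combination of H\"older's inequality and hypercontractivity used in~\cite{GR16}
was adapted to quantum protocols in~\cite{DY23}, and we keep it. Later work
treats erasure noise~\cite{BDOY23} and other communication tasks with noisy
entanglement~\cite{KL26}.

Hypercontractivity of the $n$-qubit depolarizing channel is due to Montanaro and
Osborne~\cite{MO10} for $p\le2\le q$ and to King~\cite{Kin14} in general. The
corresponding log-Sobolev inequality appears in~\cite{KT13}; see
also~\cite{BDR20}. These proofs rest on King's inequality for Schatten norms of
$2\times2$ block matrices~\cite{Kin03}. To include the message register,
\cite{DY23} repeats King's argument. It imports his multiplicativity theorem to
treat $p\le2\le q$, differentiates to obtain a log-Sobolev inequality, and
integrates again to reach all exponents.

Other routes to the log-Sobolev inequality appeared in 2026. Fang~\cite{Fan26a}
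obtains it in every local dimension, by differentiating a block norm comparison
proved with complex interpolation. A related entropy bound for balanced
$2\times2$ blocks, due to Lin, is derived in~\cite[Lemma~5]{Fan26b} from the
Hanner inequality for Schatten norms. Closest to our argument is the work of
G.~Yao~\cite{Yao26} on von Neumann algebras graded by a group. It estimates the
derivative of an entropy deficit by spectral calculus and resolvents, and
integrates the estimate along an auxiliary semigroup. Our Lemma~\ref{lem:key} is
that estimate for the group $\mathbb{Z}_2$. We give it a short direct proof and
use it at one point only, a minimizer.

We borrow several other ideas. Compressing to the eigenbasis of a perturbation
is a device of Ball, Carlen and Lieb~\cite{BCL94}. Studying log-Sobolev
inequalities through their minimizers goes back to Rothaus~\cite{Rot81}. The
passage to hypercontractivity is Gross's argument~\cite{Gro75}, with the
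Stroock--Varopoulos inequality proved by averaging as in~\cite{CKMT15}. No
result of these papers is assumed below.

\subsection{Techniques}

We prove the log-Sobolev inequality by induction on the number of noisy qubits.
The message register is the base case, where the inequality says that entropy is
nonnegative.

The earlier inductions compare an \emph{arbitrary} matrix with all of its
blocks, and that comparison is the hard step. We examine only a minimizer $X$.
If $X$ acts trivially on the last qubit, the induction hypothesis applies at
once. Otherwise $X$ has a nonzero off-diagonal part $Y$ in some basis of that
qubit. Shrinking $Y$ cannot improve $X$, and this bounds the minimum from below
by an expression in $Y$ alone. The two blocks of $Y$ are adjoint to each other,
so they have equal norms. They therefore contribute exactly the entropy $\ln2$
that the induction needs.

The diagonal blocks of $X$ never have to be estimated. As a result we need no
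block norm inequality, multiplicativity theorem or complex interpolation, and no
preliminary result for $p\le2\le q$. Even the classical two-point inequality is
not used. In the analysis of protocols, a triangle inequality replaces the Pauli
expansion in~\cite[Lemma~5.2]{DY23}.

\section{Preliminaries}

A random string has min-entropy at least $k$ if each value has probability at
most $2^{-k}$. We write $\ip{A}{B}=\Tr[A^\dagger B]$ and
$|A|=(A^\dagger A)^{1/2}$. The Schatten norms are
$\norm{A}_p=(\Tr|A|^p)^{1/p}$, and $\norm{A}$ is the spectral norm. The
conjugate exponent is defined by $1/p^*=1-1/p$.

We use three textbook facts. The first is H\"older's inequality
$|\ip{A}{B}|\le\norm{A}_p\norm{B}_{p^*}$. The second is the formula
$\frac{d}{ds}\Tr f(X_s)=\Tr[f'(X_s)\frac{d}{ds}X_s]$, for a smooth Hermitian
path $X_s$ and a continuously differentiable $f$. The third is Jensen's operator
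inequality for the logarithm: if $M\succ0$ and $V$ is an isometry, then
\begin{equation}\label{eq:jensen}
  V^\dagger(\ln M)V\preceq\ln(V^\dagger MV).
\end{equation}
To see this, restrict $w$ to the range of $V$ in
$\ip{Vv}{M^{-1}Vv}=\max_w\big(2\operatorname{Re}\ip{w}{Vv}-\ip{w}{Mw}\big)$,
which gives $V^\dagger M^{-1}V\succeq(V^\dagger MV)^{-1}$. Then replace $M$ by
$M+uI$ and use $\ln x=\int_0^\infty\big(\frac1{1+u}-\frac1{x+u}\big)du$.

For a Hermitian matrix $X$ with eigenvalues $x_j$, define
\[
  S(X)=\sum_{j:\,x_j\ne0}x_j^2\ln\frac{\norm{X}_2^2}{x_j^2}
      =\norm{X}_2^2\ln\norm{X}_2^2-\Tr[X^2\ln X^2].
\]
This is $\norm{X}_2^2$ times the entropy of the state $X^2/\norm{X}_2^2$. It is
nonnegative, continuous and homogeneous of degree two, and it depends only on
$X^2$.

\subsection{Quantum Mechanics}

Let $\Phi$ be the projection onto $(|00\rangle+|11\rangle)/\sqrt2$. The qubit
depolarizing channel is $\Delta_\rho(A)=\rho A+(1-\rho)\Tr[A]\,I/2$, so that
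$\Phi_\rho=(\id\otimes\Delta_\rho)(\Phi)$. We work on
$\mathbb{C}^d\otimes(\mathbb{C}^2)^{\otimes n}$, where $d\ge1$ is arbitrary, and
put $T_\rho=\id\otimes\Delta_\rho^{\otimes n}$.

For a Hermitian unitary $W$, let $\Pi_WA=\frac12(A-WAW)$. This is the orthogonal
projection onto the matrices that anticommute with $W$. For $0\le m\le n$, let
\[
  L_m=\frac12\sum_W\Pi_W,
\]
where $W$ runs over the $3m$ single-qubit Pauli matrices on the first $m$
qubits. These projections commute. The map $L_m$ multiplies a Pauli string by
its number of non-identity factors among the first $m$. Hence
$T_{e^{-u}}=e^{-uL_n}$.

Let $X$ be Hermitian with eigenvalues $x_j$, and let $W_{jl}$ be the entries of
$W$ in an orthonormal eigenbasis of $X$. The matrix $(|W_{jl}|^2)$ is symmetric
and its rows sum to one. So for real functions $f$ and $g$,
\begin{equation}\label{eq:diff}
  \ip{f(X)}{\Pi_Wg(X)}
  =\frac14\sum_{j,l}|W_{jl}|^2\big(f(x_j)-f(x_l)\big)\big(g(x_j)-g(x_l)\big).
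\end{equation}
Comparing such sums term by term gives
\begin{align}
  \ip{X}{L_mX}&\ge\ip{|X|}{L_m|X|},\label{eq:abs}\\
  \ip{X^{r-1}}{L_mX}&\ge\frac{4(r-1)}{r^2}\ip{X^{r/2}}{L_mX^{r/2}}
  \qquad(X\succ0,\ r>1).\label{eq:sv}
\end{align}
For~\eqref{eq:abs} the scalar inequality is $(x-y)^2\ge(|x|-|y|)^2$.
For~\eqref{eq:sv} it is the Cauchy--Schwarz inequality
$(x-y)\int_y^xz^{r-2}dz\ge\big(\int_y^xz^{r/2-1}dz\big)^2$.

\subsection{Hypercontractivity}

We need hypercontractivity only for positive semidefinite matrices.

\begin{theorem}\label{thm:hc}
Let $\rho\in[0,1]$, $1<q<\infty$ and $p=1+\rho^2(q-1)$. For every $A\succeq0$ on
$\mathbb{C}^d\otimes(\mathbb{C}^2)^{\otimes n}$,
\[
  2^{-n/q}\norm{T_\rho A}_q\le2^{-n/p}\norm{A}_p.
\]
\end{theorem}

The proof uses two lemmas. The first bounds the rate at which dephasing changes
$S$.

\begin{lemma}\label{lem:key}
Let $X\succeq0$ with $\norm{X}_2=1$, let $W$ be a Hermitian unitary, and let
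$Y=\Pi_WX$. Then
\[
  \ip{Y}{X\ln X^2}\le2\norm{Y}_2^2-S(Y).
\]
\end{lemma}

\begin{proof}
The matrix $H=iWY=\frac i2(WX-XW)$ is Hermitian and satisfies $H^2=Y^2$. In an
eigenbasis of $X$ we have $|H_{jl}|^2=\frac14|W_{jl}|^2(x_j-x_l)^2$. Fix
$\epsilon>0$, put $X_\epsilon=X+\epsilon I$, and let $M$ be the operator
$A\mapsto\frac12(X_\epsilon A+AX_\epsilon)$ on the Hilbert space of matrices. It
multiplies the $(j,l)$ entry by $\frac{x_j+x_l}2+\epsilon>0$.

The function $g(x)=x\ln x^2$ has the concave derivative $2+2\ln x$. So for
$x,y\ge0$,
\[
  (x-y)\big(g(x)-g(y)\big)\le(x-y)^2\Big(2+2\ln\big(\tfrac{x+y}2+\epsilon\big)\Big).
\]
By~\eqref{eq:diff},
\begin{equation}\label{eq:first}
  \ip{Y}{g(X)}=\ip{X}{\Pi_Wg(X)}\le2\norm{H}_2^2+2\ip{H}{(\ln M)H}.
\end{equation}

Now write $H=\sum_bh_bP_b$, where the $P_b$ are mutually orthogonal rank-one
projections. The map $V:e_b\mapsto P_b$ is an isometry into the space of
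matrices, and $H=Vh$. The matrix $V^\dagger MV$ is diagonal with entries
$z_b=\Tr[P_bX_\epsilon]>0$, and $\sum_bz_b^2\le\norm{X_\epsilon}_2^2$.
By~\eqref{eq:jensen} and then the concavity of the scalar logarithm,
\[
  2\ip{H}{(\ln M)H}+S(H)
  \le\sum_{b:\,h_b\ne0}h_b^2\ln\frac{z_b^2\norm{H}_2^2}{h_b^2}
  \le\norm{H}_2^2\ln\norm{X_\epsilon}_2^2.
\]
The right side tends to $0$ with $\epsilon$. Since $H^2=Y^2$, the lemma follows
from~\eqref{eq:first}.
\end{proof}

\begin{lemma}[Log-Sobolev inequality]\label{lem:lsi}
For every $X\succeq0$ on $\mathbb{C}^d\otimes(\mathbb{C}^2)^{\otimes n}$,
\[
  F(X):=S(X)+2\ip{X}{L_nX}\ge n\ln2\cdot\norm{X}_2^2.
\]
\end{lemma}

\begin{proof}
For $n=0$ this is $S\ge0$. Let $n\ge1$ and assume the claim for $n-1$.

Call $A\succeq0$ \emph{balanced} if, in some orthonormal basis of the last
qubit, $A=A_0\oplus A_1$ with $\norm{A_0}_2=\norm{A_1}_2$. In that case
$S(A)=S(A_0)+S(A_1)+\ln2\cdot\norm{A}_2^2$, and $L_{n-1}$ acts on each block
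separately. The induction hypothesis thus gives
\begin{equation}\label{eq:balanced}
  S(A)+2\ip{A}{L_{n-1}A}\ge n\ln2\cdot\norm{A}_2^2\qquad\text{for balanced }A.
\end{equation}

Let $X$ minimize $F$ on the compact set $\{X\succeq0:\norm{X}_2=1\}$, and put
$\lambda=F(X)$. By homogeneity it suffices to show that $\lambda\ge n\ln2$. If
$X$ commutes with all three Pauli matrices on the last qubit, then
$X=X_0\oplus X_0$ and $L_nX=L_{n-1}X$, so~\eqref{eq:balanced} finishes the
proof.

Otherwise $Y=\Pi_WX\ne0$ for one such Pauli matrix $W$. In the eigenbasis of $W$
on the last qubit,
\[
  Y=\begin{pmatrix}0&K\\K^\dagger&0\end{pmatrix},
  \qquad\text{so}\qquad
  |Y|=|K^\dagger|\oplus|K|\ \text{ is balanced.}
\]
Every Pauli string in $Y$ is nontrivial on the last qubit, so
$L_nY=L_{n-1}Y+Y$.

For $s\in[0,1]$, the matrix $X-sY=(1-\frac s2)X+\frac s2WXW$ is positive
semidefinite. Hence $F(X-sY)-\lambda\norm{X-sY}_2^2$ is nonnegative on $[0,1]$,
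and it vanishes at $s=0$. Its derivative there exists because $x^2\ln x^2$ is
continuously differentiable on $\mathbb{R}$, and it must be nonnegative:
\[
  2\ip{Y}{X\ln X^2}-4\ip{Y}{L_nX}+2\lambda\ip{Y}{X}\ge0.
\]
Since $\Pi_W$ is an orthogonal projection commuting with $L_n$, we may replace
$X$ by $Y$ in the last two terms. Therefore
\begin{align*}
  \lambda\norm{Y}_2^2
  &\ge2\ip{Y}{L_{n-1}Y}+2\norm{Y}_2^2-\ip{Y}{X\ln X^2}\\
  &\ge2\ip{|Y|}{L_{n-1}|Y|}+S(|Y|)
     &&\text{by \eqref{eq:abs} and Lemma~\ref{lem:key}}\\
  &\ge n\ln2\cdot\norm{Y}_2^2
     &&\text{by \eqref{eq:balanced}.}
\end{align*}
Dividing by $\norm{Y}_2^2$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hc}]
By continuity, with $q$ fixed, we may assume $A\succ0$ and $\rho>0$. For
$u\ge0$ put
\[
  B=e^{-uL_n}A\succ0,\qquad r=1+(p-1)e^{2u},\qquad X=B^{r/2},\qquad
  G(u)=\frac1r\ln\big(2^{-n}\Tr B^r\big).
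\]
Since $B'=-L_nB$ and $r'=2(r-1)$,
\begin{align*}
  \norm{X}_2^2\,G'(u)
  &=\frac{2(r-1)}{r^2}\Big(n\ln2\cdot\norm{X}_2^2-S(X)\Big)-\ip{B^{r-1}}{L_nB}\\
  &\le\frac{2(r-1)}{r^2}\Big(n\ln2\cdot\norm{X}_2^2-F(X)\Big)\le0,
\end{align*}
by~\eqref{eq:sv} and Lemma~\ref{lem:lsi}. At $u=\ln(1/\rho)$ we have $r=q$ and
$B=T_\rho A$, so the theorem is the inequality $G(\ln(1/\rho))\le G(0)$.
\end{proof}

\section{Quantum Entanglement and One-Way Communication}\label{sec:comm}

As in~\cite{DY23}, an unlimited supply of isotropic states means that a protocol
may use $\Phi_\rho^{\otimes n}$ for any finite $n$. Alice acts on her $n$ qubits
and obtains an output $a\in\{0,1\}^*$, a classical message $\pi\in\{0,1\}^c$ and
a quantum message of $t$ qubits. Her strategy is thus a family of completely
positive maps $\cA_{a,\pi}$, from $n$ qubits to $t$ qubits, whose sum preserves
the trace. On receiving $\pi$, Bob measures the quantum message and his own $n$
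qubits with a POVM $\{Q^\pi_a\}_a$ and outputs the result. Private randomness
and local ancillas are included in this description.

The pair $(a,\pi)$ occurs with probability
$\mu_{a,\pi}=\Tr\cA_{a,\pi}(I/2^n)$, and the outputs agree with probability
\[
  \Succ=\sum_{a,\pi}\Tr\big[Q^\pi_a\,(\cA_{a,\pi}\otimes\id)(\Phi_\rho^{\otimes n})\big].
\]

\subsection{The lower bound}

\begin{theorem}\label{thm:main}
Let $\rho\in[0,1]$, $k>0$ and $\gamma\ge0$. Suppose that in a protocol as above,
Alice's output has min-entropy at least $k$ and $\Succ\ge2^{-\gamma k}$. Then
\begin{equation}\label{eq:main}
  \sqrt{(1-\rho^2)(k+t)}\le\sqrt{c+2t+\gamma k}+\rho\sqrt{\gamma k}.
\end{equation}
\end{theorem}

In the rest of this section, $\delta>0$, $q=1+\delta$ and $p=1+\rho^2\delta$. We
first bound one term of the success probability.

\begin{lemma}\label{lem:term}
Let $\cA$ be a completely positive, trace non-increasing map from $n$ qubits to
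$t$ qubits, and let $\mu=\Tr\cA(I/2^n)$. If $0\preceq Q\preceq I$, then
\[
  \Tr\big[Q\,(\cA\otimes\id)(\Phi_\rho^{\otimes n})\big]
  \le2^{t/p^*}\mu^{1/p}\big(2^{-n}\Tr Q\big)^{1/q^*}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=(\cA\otimes\id)(\Phi^{\otimes n})$. It has trace $\mu$, and its
marginal on Bob's $n$ qubits is at most $I/2^n$. For $m\in\{0,1\}^t$, let $P_m$
project the message onto $|m\rangle$. The diagonal blocks of $\sigma$ are
positive semidefinite and sum to that marginal, so
$\norm{P_m\sigma P_m}\le2^{-n}$. Hence
\[
  \norm{\sigma}\le\sum_m\norm{\sigma^{1/2}P_m\sigma^{1/2}}
  =\sum_m\norm{P_m\sigma P_m}\le2^{t-n}.
\]
It follows that $\norm{\sigma}_p\le2^{(t-n)/p^*}\mu^{1/p}$. Likewise
$\norm{Q}_{q^*}\le(\Tr Q)^{1/q^*}$. Placing the noise on Bob's side, the
quantity to be bounded is $\Tr[Q\,T_\rho\sigma]$. By H\"older's inequality and
Theorem~\ref{thm:hc}, it is at most
$2^{n/q-n/p}\norm{\sigma}_p\norm{Q}_{q^*}$, which gives the claim.
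\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mu_{a,\pi}\le2^{-k}$, we have
$\mu_{a,\pi}^{1/p}\le2^{-k(1/p-1/q)}\mu_{a,\pi}^{1/q}$. Moreover
$\sum_{a,\pi}\mu_{a,\pi}=1$ and $\sum_{a,\pi}2^{-n}\Tr Q_a^\pi=2^{c+t}$. By
Lemma~\ref{lem:term} and H\"older's inequality for sequences,
\[
  2^{-\gamma k}
  \le2^{t/p^*-k(1/p-1/q)}\sum_{a,\pi}\mu_{a,\pi}^{1/q}\big(2^{-n}\Tr Q^\pi_a\big)^{1/q^*}
  \le2^{t/p^*+(c+t)/q^*-k(1/p-1/q)}.
\]
The last exponent equals $(c+2t)/q^*-(k+t)(1/p-1/q)$. Taking logarithms and
multiplying by $pq/\delta$ yields
\[
  (1-\rho^2)(k+t)\le(1+\rho^2\delta)\Big(c+2t+\gamma k+\frac{\gamma k}{\delta}\Big).
\]
The infimum of the right side over $\delta>0$ is
$\big(\sqrt{c+2t+\gamma k}+\rho\sqrt{\gamma k}\big)^2$.
\end{proof}

\subsection{The three communication models}

The following statements are Theorems~3.1, 4.1 and~5.1 of~\cite{DY23}.

\begin{cor}
Let $\rho\in[0,1]$ and $\gamma\in(0,1)$, and suppose that Alice's output has
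min-entropy at least $k>0$.
\begin{enumerate}
\item If $c=t=0$, then $\Succ\le2^{-k\frac{1-\rho}{1+\rho}}$.
\item If $t=0$ and $\Succ\ge2^{-\gamma k}$, then, with $C=1-\rho^2$,
\[
  c\ge\Big(C(1-\gamma)-2\sqrt{C(1-C)\gamma}\Big)k.
\]
\item If $c=0$ and $\Succ\ge2^{-\gamma k}$, then, with
$C=\frac{1-\rho^2}{1+\rho^2}$,
\[
  t\ge\Big(C-C^2\gamma-\sqrt{C(1-C^2)(2-C\gamma)\gamma}\Big)k.
\]
\end{enumerate}
\end{cor}

\begin{proof}
For the first part, write a nonzero success probability as $2^{-\gamma_0k}$.
Then~\eqref{eq:main} reads $\sqrt{1-\rho^2}\le(1+\rho)\sqrt{\gamma_0}$, that is,
$\gamma_0\ge\frac{1-\rho}{1+\rho}$.

For the second part, put $w=\sqrt{\gamma+c/k}$. Then~\eqref{eq:main} reads
\[
  w\ge\sqrt C-\sqrt{(1-C)\gamma}.
\]
For the third part, put $w=\sqrt{\gamma+2t/k}$. Square~\eqref{eq:main},
substitute $t/k=(w^2-\gamma)/2$, and use $\frac{2\rho}{1+\rho^2}=\sqrt{1-C^2}$.
This gives $2C\le w^2+2w\sqrt{(1-C^2)\gamma}+\gamma$. Completing the square,
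\[
  w\ge\sqrt{C(2-C\gamma)}-\sqrt{(1-C^2)\gamma}.
\]
In both displays the right side is at least $-\sqrt\gamma\ge-w$. We may
therefore square them, and the stated bounds result.
\end{proof}

\subsection{The capacity bound}

In~\cite{DY23} the capacity bound is deduced with the help of the protocol
of~\cite{GR16}. It also follows directly from Lemma~\ref{lem:term}.

\begin{cor}
Let $\rho\in[0,1]$ and $\delta>0$. Suppose that Alice transmits a uniform
$k$-bit string using $t$ noiseless qubits and any finite number of copies of
$\Phi_\rho$. If $k\ge(1+\rho^2+2\delta)t$, then Bob decodes correctly with
probability at most $2^{-\delta^2t/(1+\delta)}$. In particular, the classical
capacity of the noiseless qubit channel assisted by $\Phi_\rho$ is at most
$1+\rho^2$.
\end{cor}

\begin{proof}
Each string $a$ is encoded by a channel, so Lemma~\ref{lem:term} applies with
$\mu=1$. If $\{Q_a\}$ is Bob's POVM, then by concavity he succeeds with
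probability at most
\[
  2^{t/p^*}\,2^{-k}\sum_a\big(2^{-n}\Tr Q_a\big)^{1/q^*}\le2^{t/p^*+(t-k)/q^*}.
\]
Since $q^*/p^*=\rho^2q/p\le\rho^2+\delta$, the exponent is at most
$-\delta t/q^*=-\delta^2t/(1+\delta)$.
\end{proof}

\section{Discussion}

The dimension of the message plays no role in Theorem~\ref{thm:hc}. It enters
afterwards in two places: the spectral norm of $\sigma$ and the total trace of
Bob's measurement. A classical message affects only the second. This is why a
qubit acts in~\eqref{eq:main} like two classical bits together with one
additional bit of required min-entropy.

Like the original argument, ours covers one-way protocols only. It does not
narrow the gap noted in~\cite{DY23} between the lower bound for quantum messages
and the rate achieved by superdense coding.

\end{document}
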